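\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eav}{\overline{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\tref}{\tau_{\mathrm{ref}}}
\newcommand{\alg}{\textsf{DOG-IU}}
\newcommand{\myParagraph}[1]{\textbf{#1.}}

\title{A Short Proof of the Guarantee for Asynchronous Distributed
Bandit Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

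\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantee of Sharma, Xu,
and Tzoumas for multi-agent bandit submodular maximization with
heterogeneous delays and mismatched clocks. In their algorithm, agents
learn from provisional rewards and correct them later. The difficulty
is that an agent does not sample from the distribution that exact
rewards would have produced. We run the usual exponential-weights
calculation on the pointwise minimum of the two distributions. This
takes one extra inequality and needs no external regret or stability
theorem. Three elementary inequalities for a single round then give the
guarantee for every network, and the triangle inequality accounts for
the clocks. The approximation factors and the clock penalty are the
original ones. The learning error is smaller: with $K$ actions, delay
at most $d$, and $T$ rounds, each agent's average regret is
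$O(\sqrt{(K+d)\ln K/T})$ however poor its provisional rewards are.
\end{abstract}

\section{Introduction}

Teams of cameras or robots that gather information must often choose
their actions at the same time, each hearing from only a few teammates.
A standard model of the task is
\begin{equation}\label{eq:intro}
\max_{a_{i,t}\in\calV_i,\ i\in\calN}\ f_t(\{a_{i,t}\}_{i\in\calN}),
\qquad t=1,2,\dots,
\end{equation}
where agent $i$ picks an action from $\calV_i$ and the utility $f_t$ is
submodular. For a known utility, greedy selection attains half of the
optimum~\cite{fisher}, and a fraction $1/(1+\kappa)$ when the curvature
is $\kappa$~\cite{conforti}. Such bounds also hold for equilibria of
agents rewarded by their marginal contributions~\cite{vetta}, and
equilibrium bounds of this kind extend to no-regret play~\cite{blum}.
The price of hearing only from neighbors is quantified in~\cite{rag},
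and in~\cite{dog} for bandit feedback with delays.

Sharma, Xu, and Tzoumas~\cite{sxt} let messages arrive at different
times and let clocks disagree. Their algorithm, \alg, updates at once
with an estimated reward and revises the update as messages arrive.
Their analysis compares the played distribution $p$ with the
distribution $q$ built from exact rewards. It uses a Lipschitz theorem
for the softmax map, and then the regret bound of
\textsf{EXP3}~\cite{auer} for $q$. The last step needs more
justification. Since actions are drawn from $p$, the second-moment term
for $q$ involves $\sum_a q(a)/p(a)$, which the standard bound does not
control.

This ratio is a familiar obstacle in delayed bandits. It is controlled
by stability lemmas in~\cite{cesa,thune}. Gy\"orgy and
Joulani~\cite{gj} avoid it with a short look-ahead argument, which is
the closest to ours in spirit. Their argument uses that pending rounds
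have no influence on the played weights, and provisional updates remove
this property. Bar-On and Mansour~\cite{bm} do allow observations to be
revised. For bandit feedback, they add a log-barrier to the algorithm
and bound four drift terms. This leaves the question:
\textit{Can the unmodified algorithm be analyzed as directly as}
\textsf{EXP3} \textit{itself?}

\myParagraph{Contributions}
We show that it can. Theorems~\ref{thm:agent}--\ref{thm:async} below
recover the four theorems of~\cite{sxt}, in the same order and under
the conventions of Remark~\ref{rem:reading}. The proofs invoke no
outside result.

\paragraph{Simplicity}
We replace $q$ by $\min\{p,q\}$ in the potential calculation, so that
the ratio above is at most one. The only cost is the probability mass
that $p$ and $q$ do not share. Our two estimates of this mass are
variants of the drift estimates in~\cite{bm} (full information)
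and~\cite{gj}, and here both follow from one observation. At the network
level we keep the classical exchange argument~\cite{fisher,conforti},
as do~\cite{dog,sxt}, but obtain all topologies from one sum of
marginals. The timestamp comparisons are those of~\cite{sxt},
condensed.

\paragraph{Approximation Performance}
We obtain the same factors, network penalty, and clock penalty
as~\cite{sxt}. The factor $1-\kappa$, stated there for isolated agents,
holds for every network.

\paragraph{Convergence Rate}
Let $\bar M$ denote the average estimation error. The per-agent rates
$\tilde O(\sqrt{K(1+\bar M)/T})$ and $\tilde O(K\sqrt{d/T})$
of~\cite{sxt} improve to $\tilde O(\sqrt{(K+\bar M)/T})$ and
$\tilde O(\sqrt{(K+d)/T})$.

\section{Distributed Online Submodular Maximization Under
Heterogeneous Delays}\label{sec:problem}

We follow the model of~\cite{sxt}, with this notation:
\begin{itemize}
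\item $\calN$ is the set of agents, and $n\triangleq|\calN|$.
\item The finite action sets $\calV_i$ are disjoint, with union $\calV$
and sizes $K_i$. We take $K_i\ge2$, since an agent with one action has
no regret.
\item $f(a\mid S)\triangleq f(S\cup\{a\})-f(S)$ and
$f(a)\triangleq f(\{a\})$.
\item $\calA_t\triangleq\{a_{i,t}\}_{i\in\calN}$ is the joint action of
round $t$.
\item $\Eav[x_t]\triangleq\frac1T\sum_{t=1}^T\E[x_t]$ is the expected
time average.
\end{itemize}

\myParagraph{Communication network}
Agent $i$ hears from a fixed, arbitrary set
$\calN_i\subseteq\calN\setminus\{i\}$. Its non-neighbors are
$\calN_i^c\triangleq\calN\setminus(\calN_i\cup\{i\})$.

\myParagraph{Communication delay}
Each neighbor's round-$s$ action reaches agent $i$ during one of its
rounds $s,\dots,s+\bar d_i$. The delays are otherwise arbitrary.

\begin{definition}[Submodularity]\label{def:sub}
A function $f:2^{\calV}\to\mathbb{R}$ is normalized, non-decreasing,
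and submodular if $f(\emptyset)=0$ and
$f(a\mid S)\ge f(a\mid S')\ge0$ for all $S\subseteq S'$ and all $a$.
It is 2nd-order submodular if, for pairwise disjoint $X,Y,S$ not
containing $a$,
\begin{multline}\label{eq:second}
f(a\mid S)-f(a\mid S\cup X)\\
\ge f(a\mid S\cup Y)-f(a\mid S\cup X\cup Y).
\end{multline}
\end{definition}

\begin{problem}[Coordination with Delayed Bandit Feedback]
\label{prob:main}
Functions $f_1,\dots,f_T$ with all the properties of
Definition~\ref{def:sub} are fixed before play and unknown to the
agents. In round $t$, agent $i$ selects $a_{i,t}\in\calV_i$. Its reward
function is
\begin{equation}\label{eq:g}
g_{i,t}(a)\triangleq f_t(a\mid\{a_{j,t}\}_{j\in\calN_i}),
\end{equation}
scaled to lie in $[0,1]$. It learns $g_{i,t}(a_{i,t})$ once its
neighbors' round-$t$ actions have arrived. The team aims to maximize
$\sum_t f_t(\calA_t)$.
\end{problem}

The benchmark $\calO=\{o_i\}_{i\in\calN}$, with $o_i\in\calV_i$, is a
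fixed joint action that maximizes $\sum_t f_t(\calO)$.

\section{The \alg{} Algorithm}\label{sec:alg}

\subsection{Per-Agent Bandit with Revised Rewards}

Fix an agent $i$ and omit its index. Let $r_t:\calV_i\to[0,1]$ be its
reward function in round $t$; in Problem~\ref{prob:main},
$r_t=g_{i,t}$. At the end of round $t$, the agent holds an estimate
$Z_{s,t}\in[0,1]$ of $r_s(a_s)$ for each $s\le t$. In~\cite{sxt} the
estimate comes from guessing the missing neighbors' actions. We need
only that it becomes exact in time:
\begin{equation}\label{eq:exact}
Z_{s,t}=r_s(a_s)\quad\text{whenever }t\ge s+\bar d_i.
\end{equation}

\subsection{Update Rule}

Given a learning rate $\eta>0$, the agent draws $a_t$ from
$p_t\triangleq w_t/\|w_t\|_1$ using fresh private randomness, where
\begin{equation}\label{eq:w}
w_t(a)\triangleq\exp\Big(-\eta\sum_{s<t}
\frac{\one\{a_s=a\}}{p_s(a)}\,(1-Z_{s,t-1})\Big).
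\end{equation}
This is~\cite[Algorithm~1]{sxt} in closed form. There, each correction
adds the difference between two successive estimates to the exponent.
The corrections telescope to the latest estimate, which
gives~\eqref{eq:w} up to a factor common to all actions.

Let $\calH_t$ be the $\sigma$-algebra generated by all that happened
before round $t$, including undelivered messages, and by the other
agents' draws in round $t$. Since $p_t$ depends only on earlier rounds,
\begin{equation}\label{eq:fresh}
\Pr(a_t=a\mid\calH_t)=p_t(a).
\end{equation}
We call the rewards \emph{non-anticipating} if each $r_t$ is
$\calH_t$-measurable. This holds for~\eqref{eq:g}, and for any sequence
fixed in advance by an oblivious adversary.

\section{Guarantees}\label{sec:guarantees}

We state the per-agent bound, then the network bound, and then the
convergence time.

\begin{definition}[Estimation Error~\cite{sxt}]
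For agent $i$, let
\begin{equation}\label{eq:xi}
\xi_t(a)\triangleq\sum_{s\le t}\frac{\one\{a_s=a\}}{p_s(a)}
\big(Z_{s,t}-r_s(a_s)\big),
\end{equation}
$M_t\triangleq\max_a|\xi_t(a)|$, and $\bar M_T^i\triangleq\Eav[M_t]$.
By~\eqref{eq:exact}, only the last $\bar d_i$ rounds contribute to
$\xi_t$.
\end{definition}

\begin{theorem}[Per-Agent Regret]\label{thm:agent}
Let agent $i$'s rewards be non-anticipating, and put
$\mu_i\triangleq\min\{\bar M_T^i,\bar d_i\}$. For every $\eta_i>0$ and
every fixed $a\in\calV_i$,
\begin{equation}\label{eq:beta}
\Eav\big[r_t(a)-r_t(a_t)\big]\le
\beta_i\triangleq\frac{\ln K_i}{\eta_iT}
+\eta_i\Big(\frac{K_i}{2}+\mu_i\Big).
\end{equation}
In particular, if $\eta_i=\sqrt{\ln K_i/(\lambda_iT)}$ with
$2\lambda_i\ge K_i/2+\mu_i$, then
\begin{equation}\label{eq:tuned}
\beta_i\le3\sqrt{\lambda_i\ln K_i/T}.
\end{equation}
\end{theorem}

Against an oblivious adversary the best action is deterministic,
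so~\eqref{eq:beta} bounds the expected average regret. As $K_i\ge2$,
each of the following choices satisfies the condition on $\lambda_i$:
\begin{itemize}
\item $K_i(1+\bar M_T^i/4)$ and $K_i(1+K_i\bar d_i/4)$, which give the
two bounds of~\cite[Theorem~1]{sxt};
\item $K_i+\bar M_T^i$, which improves the first of them;
\item $K_i+\bar d_i$, the value in~\cite[Algorithm~1]{sxt}, which
improves the second. It matches the rate of delayed
\textsf{EXP3}~\cite{cesa,thune}, whatever the estimates are.
\end{itemize}

\begin{definition}[Centralization of Information~\cite{rag}]
The overlap of agent $i$ with its non-neighbors in round $t$ is
\[
\coin_{i,t}\triangleq
f_t(a_{i,t})-f_t(a_{i,t}\mid\{a_{j,t}\}_{j\in\calN_i^c}).
\]
\end{definition}

\begin{definition}[Curvature~\cite{conforti}]
Let $\kappa\in[0,1]$ be the largest curvature among $f_1,\dots,f_T$.
Equivalently, $\kappa$ is the least number in $[0,1]$ such that
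\begin{equation}\label{eq:curv}
f_t(a\mid S)\ge(1-\kappa)f_t(a)
\quad\text{for all }t,\ S,\text{ and }a\notin S.
\end{equation}
\end{definition}

\begin{theorem}[Approximation Performance]\label{thm:main}
In Problem~\ref{prob:main}, let every agent run \alg, and put
$B\triangleq\sum_i\beta_i$. For every network,
\begin{align}
\Eav[f_t(\calA_t)]&\ge
\frac{\Eav[f_t(\calO)]-\kappa\sum_i\Eav[\coin_{i,t}]-B}{1+\kappa},
\label{eq:main1}\\
\Eav[f_t(\calA_t)]&\ge(1-\kappa)\big(\Eav[f_t(\calO)]-B\big).
\label{eq:main2}
\end{align}
Under the tuning of Theorem~\ref{thm:agent},
\begin{equation}\label{eq:B}
B\le3n\sqrt{\bar\lambda\ln\bar K/T},
\end{equation}
where $\bar\lambda\triangleq\max_i\lambda_i$ and
$\bar K\triangleq\max_iK_i$.
\end{theorem}

This contains the three cases of~\cite[Theorem~2]{sxt}. The general
case is~\eqref{eq:main1}. The fully centralized case
is~\eqref{eq:main1} with $\calN_i^c=\emptyset$, so that
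$\coin_{i,t}=0$. The fully decentralized case is~\eqref{eq:main2}. With
$\lambda_i=K_i(1+\bar M_T^i/4)$ and
$\bar M_T\triangleq\max_i\bar M_T^i$, the learning error is
$B=\tilde O\big(n\sqrt{\bar K(1+\bar M_T)/T}\big)$, where $\tilde O$
omits logarithmic factors.

\begin{remark}[Conventions]\label{rem:reading}
(i) The benchmark is a fixed joint action, as in the proof
in~\cite{sxt} and the definition in~\cite{dog}.
(ii) The statements in~\cite{sxt} abbreviate to $\bar M_T$ the factor
$1+\bar M_T/4$ derived in its appendix. The constant cannot be dropped:
a lone agent with two actions of different constant values has
$\bar M_T=\kappa=0$ and positive expected regret.
(iii) Tuning by $\bar M_T^i$, as in~\cite{sxt}, presumes advance
knowledge of a quantity that depends on the run. Any valid upper bound
can be used in its place. The bound~\eqref{eq:beta} and the choice
$\lambda_i=K_i+\bar d_i$ need no such knowledge.
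\end{remark}

\begin{theorem}[Convergence Time]\label{thm:conv}
Under the tuning of Theorem~\ref{thm:agent}, the learning error $B$ is
at most $\epsilon$ whenever
$T\ge9n^2\bar\lambda\ln\bar K/\epsilon^2$.
\end{theorem}
\begin{proof}
Substitute in~\eqref{eq:B}.
\end{proof}

\section{Asynchronous Formulation}\label{sec:async}

Agent $i$ now executes round $t$ at physical time $\tau_i(t)$, within
$\rho$ of a fixed reference instant $\tref(t)$. The execution times do
not depend on the agents' draws; if random, they are included in the
history from the start. As in~\cite[Algorithm~1]{sxt}, delays are
non-negative numbers of logical rounds. Hence~\eqref{eq:exact}
and~\eqref{eq:fresh} still hold.

\subsection{Time-stamped rewards and assumptions}

The utility is a set function $F$ of pairs $(a,\tau)$, each meaning
that action $a$ is executed at time $\tau$. In round $t$ the team earns
$F(\calD_t)$, where
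$\calD_t\triangleq\{(a_{i,t},\tau_i(t))\}_{i\in\calN}$, and agent $i$
learns from
\begin{equation}\label{eq:rasync}
r_{i,t}(a)\triangleq
F\big((a,\tau_i(t))\mid\{(a_{j,t},\tau_j(t))\}_{j\in\calN_i}\big).
\end{equation}
The synchronized utility is
$f_t(S)\triangleq F(S\times\{\tref(t)\})$. It defines $g_{i,t}$,
$\calO$, $\kappa$, and $\coin_{i,t}$ as before. The error $\bar M_T^i$
is measured against the rewards~\eqref{eq:rasync}. The assumptions are
those of~\cite{sxt}.

\begin{assumption}[Submodularity]\label{as:1}
For each $\tau$, the function $S\mapsto F(S\times\{\tau\})$ has the
properties of Definition~\ref{def:sub}.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:2}
$F$ is normalized and non-decreasing, and is scaled so that
$F(\calD)\le1$ whenever $|\calD|\le n$.
\end{assumption}

\begin{assumption}[Bounded Oscillation]\label{as:3}
The following suprema are finite:
\begin{align*}
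\osc_1(\rho)&\triangleq
\sup\big|F((a,\tau)\mid S)-F((a,\tau')\mid S)\big|,\\
\osc_2(\rho)&\triangleq
\sup\big|F((a,\tau)\mid S)-F((a,\tau)\mid S')\big|.
\end{align*}
The first is over all $a$, $S$, and $|\tau-\tau'|\le\rho$. The second
is over all $(a,\tau)$ and all $S,S'$ of a common size in
$\{|\calN_i|:i\in\calN\}$ that correspond under a bijection preserving
actions and moving each timestamp by at most $\rho$.
\end{assumption}

\subsection{Guarantee under clock mismatch}

\begin{theorem}[Approximation Performance under Asynchrony]
\label{thm:async}
Under Assumptions~\ref{as:1}--\ref{as:3}, the bounds~\eqref{eq:main1}
and~\eqref{eq:main2} hold with $\Eav[F(\calD_t)]$ on the left and with
\begin{equation}\label{eq:Gamma}
\Gamma(\rho)\triangleq
\frac{2n}{1+\kappa}\big(\osc_1(\rho)+\osc_2(\rho)\big)
+n\,\osc_1(\rho)
\end{equation}
subtracted on the right.
\end{theorem}

Clearly $\Gamma(\rho)\le5n\max\{\osc_1(\rho),\osc_2(\rho)\}$. Both
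oscillations are monotone in $\rho$. So, as $\rho\downarrow0$,
$\Gamma(\rho)$ tends to the value of~\eqref{eq:Gamma} at their limits
$\osc_1(0^+)$ and $\osc_2(0^+)$. These are the remaining assertions
of~\cite[Theorem~4]{sxt}.

\section{Conclusion}

The guarantee of \alg{} follows from a potential calculation, an
exchange argument, and the triangle inequality. Provisional rewards
enter only through the mass by which the played and exact distributions
fail to overlap. In expectation this mass is at most the learning rate
times the delay. Thus, up to constants, updating early keeps the
worst-case regret bound of waiting for complete feedback.

\appendices

\section{Proof of Theorem~\ref{thm:agent}}\label{app:agent}

Omit the index $i$, and write $d=\bar d_i$. Define the losses, their
importance-weighted versions, and the exact weights by
\begin{gather*}
\ell_t\triangleq1-r_t,\qquad
\tilde\ell_t(a)\triangleq\frac{\one\{a_t=a\}}{p_t(a)}\,\ell_t(a),\\
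u_t(a)\triangleq\exp\Big(-\eta\sum_{s<t}\tilde\ell_s(a)\Big).
\end{gather*}
Put $U_t\triangleq\|u_t\|_1$, $q_t\triangleq u_t/U_t$, and
\[
m_t(a)\triangleq\min\{p_t(a),q_t(a)\},\qquad
\delta_t\triangleq1-\sum_a m_t(a).
\]
By induction on $t$, each $p_t(a)$ exceeds a positive constant, so all
expectations below are finite.

\myParagraph{The potential}
We use in turn $\ln(1/x)\ge1-x$, then $q_t\ge m_t$, and then
$1-e^{-x}\ge x-x^2/2$ for $x\ge0$:
\begin{align*}
\ln\frac{U_t}{U_{t+1}}
&\ge\sum_a q_t(a)\big(1-e^{-\eta\tilde\ell_t(a)}\big)\\
&\ge\sum_a m_t(a)\big(1-e^{-\eta\tilde\ell_t(a)}\big)\\
&\ge\sum_a m_t(a)\Big(\eta\tilde\ell_t(a)
-\frac{\eta^2}{2}\tilde\ell_t(a)^2\Big).
\end{align*}
Both $m_t$ and $\ell_t$ are $\calH_t$-measurable. By~\eqref{eq:fresh},
given $\calH_t$, the variable $\tilde\ell_t(a)$ has mean $\ell_t(a)$
and second moment at most $1/p_t(a)$. Since $m_t\le p_t$ and
$\ell_t\le1$, we have
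\[
\sum_a\frac{m_t(a)}{p_t(a)}\le K,\quad
\sum_a m_t(a)\ell_t(a)\ge\sum_a p_t(a)\ell_t(a)-\delta_t.
\]
Therefore
\[
\E\ln\frac{U_t}{U_{t+1}}\ge
\eta\,\E[\ell_t(a_t)-\delta_t]-\frac{\eta^2K}{2}.
\]
Sum over $t$. For any fixed $a$, the left side telescopes to at most
$\ln K+\eta\sum_t\E[\ell_t(a)]$, because $U_1=K$ and
$U_{T+1}\ge u_{T+1}(a)$. Dividing by $\eta T$ gives
\begin{equation}\label{eq:overlap}
\Eav[r_t(a)-r_t(a_t)]\le
\frac{\ln K}{\eta T}+\frac{\eta K}{2}+\Eav[\delta_t].
\end{equation}

\myParagraph{The missing mass}
Suppose that $u_t$ and $w_t$ both lie, coordinatewise, between
$e^{-\eta z}v$ and $v$, for some vectors $v>0$ and $z\ge0$. Then $q_t$
and $p_t$ are both at least $(1-\eta z)v/\|v\|_1$, so
\begin{equation}\label{eq:envelope}
\delta_t\le\eta\sum_a\frac{v(a)}{\|v\|_1}\,z(a).
\end{equation}
We apply this twice.

First, \eqref{eq:w} and~\eqref{eq:xi} give
$w_t=u_te^{\eta\xi_{t-1}}$. So we may take $v=\max\{u_t,w_t\}$ and
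$z\equiv M_{t-1}$, with $M_0=0$. Hence
$\Eav[\delta_t]\le\eta\bar M_T^i$.

Second, let $t_0=\max\{1,t-d\}$. By~\eqref{eq:exact}, the rounds before
$t_0$ enter $w_t$ and $u_t$ identically. All losses and estimates lie
in $[0,1]$, so we may take
\[
v=u_{t_0},\qquad
z(a)=\sum_{s=t_0}^{t-1}\frac{\one\{a_s=a\}}{p_s(a)}.
\]
For $s\ge t_0$, the vector $v$ is $\calH_s$-measurable, and the $s$th
summand has mean one given $\calH_s$. Hence $\E[\delta_t]\le\eta d$.

Thus $\Eav[\delta_t]\le\eta\mu_i$, and~\eqref{eq:overlap}
becomes~\eqref{eq:beta}. Substituting the learning rate
gives~\eqref{eq:tuned}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a round and its realized actions, and omit $t$. Put
\[
G\triangleq\sum_i g_i(a_i),\qquad
\Delta\triangleq\sum_i\big(g_i(o_i)-g_i(a_i)\big).
\]
Go from $\calA$ to $\calO$ by first inserting the elements of
$\calO\setminus\calA$ and then deleting those of $\calA\setminus\calO$.
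Inserting $o_i$ gains at most $g_i(o_i)$, by submodularity. Deleting
$a_i$ loses at least $(1-\kappa)f(a_i)\ge(1-\kappa)g_i(a_i)$,
by~\eqref{eq:curv}. Hence
\begin{equation}\label{eq:exchange}
\begin{aligned}
f(\calO)-f(\calA)&\le\sum_i\big(g_i(o_i)-(1-\kappa)g_i(a_i)\big)\\
&=\kappa G+\Delta,
\end{aligned}
\end{equation}
where agents with $o_i=a_i$ may be included because their terms are
non-negative.

Let $h_i\triangleq f(a_i\mid\calA\setminus\{a_i\})$. Building $\calA$
one element at a time shows, by submodularity, that
$\sum_i h_i\le f(\calA)$. Moreover,
\[
h_i\ge g_i(a_i)-\coin_i
\quad\text{and}\quad
h_i\ge(1-\kappa)g_i(a_i).
\]
The first inequality is~\eqref{eq:second} with $S=\emptyset$, $X$ the
non-neighbors' actions, and $Y$ the neighbors' actions. The second
follows from~\eqref{eq:curv}. Summing over $i$ gives
\[
G\le f(\calA)+\sum_i\coin_i
\quad\text{and}\quad
(1-\kappa)G\le f(\calA).
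\]
Substituting each into~\eqref{eq:exchange} yields
\begin{align}
(1+\kappa)f(\calA)&\ge f(\calO)-\kappa\sum_i\coin_i-\Delta,
\label{eq:round1}\\
f(\calA)&\ge(1-\kappa)\big(f(\calO)-\Delta\big).
\label{eq:round2}
\end{align}
Now restore $t$ and apply $\Eav$. Each $o_i$ is fixed and each
$g_{i,t}$ is non-anticipating, so Theorem~\ref{thm:agent} gives
$\Eav[\Delta_t]\le B$. This proves~\eqref{eq:main1}
and~\eqref{eq:main2}, and~\eqref{eq:B} follows
from~\eqref{eq:tuned}. \qed

\section{Proof of Theorem~\ref{thm:async}}\label{app:async}

By Assumption~\ref{as:1}, \eqref{eq:round1} and~\eqref{eq:round2} hold
for every $f_t$. Move agent $i$'s timestamp to $\tref(t)$, and then
those of its neighbors. This shows that
$|r_{i,t}(a)-g_{i,t}(a)|\le\osc_1(\rho)+\osc_2(\rho)$ for all
$a\in\calV_i$. The rewards $r_{i,t}$ are non-anticipating and lie in
$[0,1]$ by Assumption~\ref{as:2}. Applying Theorem~\ref{thm:agent} to
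them gives
\[
\Eav[\Delta_t]\le B+2n\big(\osc_1(\rho)+\osc_2(\rho)\big).
\]
In the lower bounds on $f_t(\calA_t)$ given by~\eqref{eq:round1}
and~\eqref{eq:round2}, the term $\Delta_t$ has weight at most
$1/(1+\kappa)$, since $1-\kappa\le1/(1+\kappa)$. This accounts for the
first term of~\eqref{eq:Gamma}.

Finally, move the $n$ timestamps of $\calD_t$ to $\tref(t)$ one at a
time. Each move changes $F$ by at most $\osc_1(\rho)$, so
$F(\calD_t)\ge f_t(\calA_t)-n\,\osc_1(\rho)$. This accounts for the
second term. \qed

\end{document}
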